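# Tight Partial Identification with a Known Confounder Marginal: A Short Proof by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2024) determined the tight partial identification (PI) region of $\mathbb P(y\mid do(x))$ when only $\mathbb P(X,Y)$ and the marginal distribution of a discrete confounder are known. We give a short, self-contained proof of this theorem for every confounder cardinality. Once the levels of the confounder are sorted by their probability of treatment, validity follows from one chain of inequalities. One construction attains the bound, and linear interpolation gives all intermediate values. The if and only if criterion for improving on the vanilla bound comes out of the same argument. Because one ordering serves both treatment arms, we also obtain the tight region of the average treatment effect for every cardinality, which Zhang determined for binary confounders.

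## 1. Introduction

Observational data on a treatment $X$ and an outcome $Y$ do not determine the causal effect when both depend on an unmeasured variable $U$. Without further information, one can only conclude that

$$\mathbb P(x,y)\le \mathbb P(y\mid do(x))\le \mathbb P(x,y)+\mathbb P(\neg x).$$

This is the *vanilla bound* (Robins, 1989; Manski, 1990; Tian & Pearl, 2000).

Two kinds of information can narrow it. One is an auxiliary variable, such as an instrument (Balke & Pearl, 1997). The other concerns the confounder itself, such as its distribution $\mathbb P(U)$ in the population (Li & Pearl, 2022). Finding the best bound given $\mathbb P(U)$ is a non-convex problem. The main theorem of Zhang (2024, Theorem 4.5) solves it in terms of subset sums of $\mathbb P(U)$.[^1] The proof repeatedly perturbs a joint distribution into a special form, analyzes that form by cases, and fills in the region by an approximation argument.

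We show that the bound can be read directly from an arbitrary model, without modifying it. Our contributions are the following.

- We prove Zhang's main theorem at full strength: both endpoints, their closed form, and attainment of every point of the region. The whole proof is Appendix A, and it invokes no external result.
- We recover Zhang's two if and only if criteria and two binary formulas from the same argument.
- We determine the tight region of the average treatment effect (ATE) for any number of confounder levels.

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 state the results for binary and multi-valued confounders. Section 5 gives an example and Section 6 concludes. The proofs follow in the appendices.

[^1]: Numbers of theorems, equations and appendices in Zhang (2024) refer to the ICML review version.

## 2. Framework, notation and literature review

**Framework and notations.** The causal graph has the edges $U\to X$, $U\to Y$ and $X\to Y$. The variables $X,Y$ are binary, and $\neg x=1-x$. The confounder has $d_u<\infty$ levels, with masses $p_u=\mathbb P(U=u)$. The mass of a set $S$ of levels is $p(S)=\sum_{u\in S}p_u$. Levels of mass zero affect nothing below, so we discard them. As in Zhang (2024), we assume throughout:

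**Assumption 2.1 (Positivity).** All four probabilities $\mathbb P(x,y)$ are positive.

Fix $x,y$ and put

$$m=\mathbb P(x),\qquad a=\mathbb P(x,y),\qquad a'=\mathbb P(\neg x,\neg y),\qquad \mathcal I_{x,y}=[\mathbb P(x,y),\mathbb P(x)].$$

Thus $0<a<m<1$. A *model* is a choice, for each level $u$, of three numbers in $[0,1]$:

$$e_u=\mathbb P(x\mid u),\qquad q_u=\mathbb P(y\mid x,u),\qquad q'_u=\mathbb P(\neg y\mid\neg x,u).$$

We call $e_u$ the *propensity*. The model is *compatible* with the data if

$$\sum_u p_ue_u=m,\qquad \sum_u p_ue_uq_u=a,\qquad \sum_u p_u(1-e_u)q'_u=a'. \tag{1}$$

Its interventional probabilities are

$$\theta:=\mathbb P(y\mid do(x))=\sum_u p_uq_u,\qquad \theta':=\mathbb P(\neg y\mid do(\neg x))=\sum_u p_uq'_u. \tag{2}$$

Given the first equation of (1), the third is satisfied by the constant $q'_u=a'/(1-m)$. We may therefore ignore $q'$ when studying $\theta$ alone.

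The *tight identification region* of a quantity is the set of its values over all compatible models. As in Zhang's constructions, $q_u$ and $q'_u$ belong to the model even when $e_u\in\{0,1\}$. Appendix D shows that requiring $0<e_u<1$ can remove only the endpoints of a region.

Finally, $\mathrm{ATE}=\mathbb P(Y=1\mid do(X=1))-\mathbb P(Y=1\mid do(X=0))$. Its vanilla bounds are

$$V^L=-\mathbb P(X\ne Y),\qquad V^U=\mathbb P(X=Y).$$

**Literature review.** Li & Pearl (2022) expressed bounds given $\mathbb P(U)$ as nonlinear programs. Li et al. (2023) and Jiang et al. (2023) gave valid bounds for nearly deterministic or low-entropy confounders. Recent sharp bounds concern other restrictions, such as the number of latent types in a mixture model (Jun & Zincenko, 2026) or the confounded fraction of the population (Duarte, 2026).

The closest work is Zhang (2024), which contains the only earlier proof of the main theorem that we know. The two proofs compare as follows.

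| Step | Zhang (2024) | This paper |
|---|---|---|
| Validity | Iterated perturbation to at most one fractional $q_u$, then two cases (Appendix I, Lemmas M.2 and M.5) | Inequality (6), applied to the given model |
| Vanilla case | Separate theorem (Appendix E) | The zero case of the same formula |
| Intermediate values | An $\varepsilon$-perturbation with error estimates, then continuity on a compact convex set (Appendix I, Lemma M.3) | Linear interpolation towards a constant |

Several ingredients come from earlier work. The extremal models are essentially Zhang's (equations (75)–(76) and (121) there), and the product in our equation (3) appears in equation (126) there. The first inequality in (6) is the sign argument of Neyman & Pearson (1933). Dorn & Guo (2023) used a Neyman–Pearson argument in the marginal sensitivity model, where they also attained the bounds for both arms simultaneously. Orderings of a discrete covariate describe the extreme points in the related data-combination problem of Cross & Manski (2002). The step we add is to apply the sign argument to the propensity, at the level where the cumulative mass reaches $\mathbb P(x)$, and to average the two resulting bounds.

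## 3. Tight partial identification with a binary confounder

We begin with two levels, where no subset sums are needed. Both results are special cases of Section 4 and are derived in Appendix C.

### 3.1. The interventional probability

For $z\in(0,1)$ define

$$\ell_{x,y}(z)=\begin{cases} z+\dfrac{\mathbb P(x,y)-z}{\mathbb P(x)-z}\,(1-z), & z\le\mathbb P(x,y),\\[2mm] \mathbb P(x,y), & \mathbb P(x,y)<z\le\mathbb P(x),\\[1mm] \mathbb P(y\mid x)\,z, & z>\mathbb P(x).\end{cases}$$

**Theorem 3.1** (Zhang, 2024, Theorem 3.3)**.** *If $d_u=2$, the tight identification region of $\mathbb P(y\mid do(x))$ is*

$$\Big[\min_u\ell_{x,y}(p_u),\ 1-\min_u\ell_{x,\neg y}(p_u)\Big].$$

### 3.2. The average treatment effect

**Theorem 3.2** (Zhang, 2024, Theorem 3.5)**.** *If $d_u=2$, the tight identification region of the ATE is*

$$\Big[\min_u\{\ell_{1,1}(p_u)+\ell_{0,0}(1-p_u)\}-1,\ \ 1-\min_u\{\ell_{1,0}(p_u)+\ell_{0,1}(1-p_u)\}\Big].$$

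The piecewise functions in Zhang's statements are $\mathcal{LB}(z)=\ell_{x,y}(z)$, $\mathcal{UB}(z)=1-\ell_{x,\neg y}(1-z)$ and $\mathcal B(z;x,y)=1-\ell_{x,\neg y}(z)-\ell_{\neg x,y}(1-z)$.

## 4. Tight partial identification with a multi-valued confounder

From now on $d_u$ is arbitrary.

### 4.1. The if and only if conditions for a vanilla bound

**Theorem 4.1** (Zhang, 2024, Theorem 4.1)**.** *The tight lower bound of $\mathbb P(y\mid do(x))$ is vanilla if and only if some set of levels has mass in $\mathcal I_{x,y}$. The tight upper bound is vanilla if and only if some set has mass in $\mathcal I_{x,\neg y}$.*

By taking complements, the second condition says that some set has mass in $[\mathbb P(\neg x),1-\mathbb P(x,\neg y)]$, which is Zhang's formulation.

**Theorem 4.2** (Zhang, 2024, Theorem 4.2)**.** *The tight lower bound of the ATE is vanilla if and only if two disjoint sets of levels have masses in $\mathcal I_{1,1}$ and $\mathcal I_{0,0}$, respectively. The same holds for the upper bound with $\mathcal I_{1,0}$ and $\mathcal I_{0,1}$.*

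These are proved in Appendices A and B, respectively.

### 4.2. Closed-form identification regions

Picture the levels laid end to end along $[0,1]$ in some order, each with length equal to its mass. Our bound depends only on the segment $[s,r]$ that contains the point $m$.

**Definition 4.3.** A *cut* is a pair $(S,t)$, consisting of a set $S$ of levels and a level $t\notin S$, such that

$$s:=p(S)\ \le\ m\ \le\ r:=p(S)+p_t.$$

Its *gain* is

$$g(S,t)=\begin{cases}\dfrac{(a-s)(r-m)}{m-s}, & s<a,\\[2mm] 0,& s\ge a.\end{cases} \tag{3}$$

**Proposition 4.4.** *The minimum of $\mathbb P(y\mid do(x))$ over compatible models exists and equals $a+\min g(S,t)$, where $(S,t)$ ranges over all cuts.*

To state the main theorem, define for each level $t$

$$\Sigma_t=\{p(S):\ t\notin S,\ \max(0,m-p_t)\le p(S)\le a\}.$$

If some set of levels has mass in $\mathcal I_{x,y}$, let $L_{x,y}=\mathbb P(x,y)$. Otherwise let

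$$L_{x,y}=\min_{\substack{t:\ p_t\ge\mathbb P(x,\neg y)\\ \Sigma_t\ne\emptyset}}\ \ \min_{s\in\{\min\Sigma_t,\ \max\Sigma_t\}}\left\{s+\frac{\mathbb P(x,y)-s}{\mathbb P(x)-s}\,p_t\right\}.$$

Define $L_{x,\neg y}$ in the same way, with $\neg y$ in place of $y$ throughout.

**Theorem 4.5** (Main theorem; Zhang, 2024, Theorem 4.5)**.** *For every $d_u$ and every $\mathbb P(U)$, the tight identification region of $\mathbb P(y\mid do(x))$ is*

$$[\,L_{x,y},\ 1-L_{x,\neg y}\,].$$

Proposition 4.4 and Theorem 4.5 are proved in Appendix A.

For the ATE, we read the same picture from right to left. The *mirror* of a cut $(S,t)$ is $(S',t)$, where $S'$ is the complement of $S\cup\{t\}$. Since $1-r\le1-m\le1-s$, the mirror is a cut for the data $(a',1-m)$ of the other arm. Its gain for those data is

$$g'(S,t)=\begin{cases}\dfrac{(a'-1+r)(m-s)}{r-m}, & 1-r<a',\\[2mm] 0,& 1-r\ge a'.\end{cases}$$

Let $G_{x,y}$ be the minimum of $g+g'$ over all cuts.

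**Theorem 4.6.** *For every $d_u$ and every $\mathbb P(U)$, the tight identification region of the ATE is*

$$[\,V^L+G_{1,1},\ V^U-G_{1,0}\,].$$

The proof is in Appendix B. For $d_u\ge3$, Zhang (2024, Proposition 4.7) estimates these endpoints from above and below. To our knowledge, their exact values are new.

## 5. An auxiliary example

Let $\mathbb P(U)=(0.7,0.2,0.1)$. Let $\mathbb P(x,y)$ equal $0.4$ when $x=y$ and $0.1$ otherwise. Take $x=1$. There are four cuts, and each has $p_t=0.7$.

| $s$ | $0$ | $0.1$ | $0.2$ | $0.3$ |
|---|---|---|---|---|
| $g$ for $y=1$ | $0.16$ | $0.225$ | $4/15$ | $0.25$ |
| $g'$ for $y=1$ | $0.25$ | $4/15$ | $0.225$ | $0.16$ |
| $g$ for $y=0$ | $0.04$ | $0$ | $0$ | $0$ |
| $g'$ for $y=0$ | $0$ | $0$ | $0$ | $0.04$ |

The tight regions of $\mathbb P(Y=1\mid do(X=1))$ and $\mathbb P(Y=1\mid do(X=0))$ are $[0.56,0.9]$ and $[0.1,0.44]$. Subtracting them places the ATE in $[0.12,0.8]$. Theorem 4.6 gives the tight region $[0.21,0.8]$, which is smaller because both arms must use the same cut.

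The first row also shows that the gain need not be monotone in $s$. Zhang's reduction to the two extreme subset sums (equation (117) there) appeals to monotonicity. The reduction is correct, and Appendix A justifies it by concavity.

## 6. Discussion

The non-convex program behind Theorem 4.5 can be solved by one comparison: every compatible model is bounded by the cut obtained from sorting its own propensities. This ordering does not involve the outcome, which is why it handles both arms at once. Evaluating the bounds still requires subset sums, as Theorem 4.1 makes clear. We have not treated continuous outcomes, or contrasts for a treatment with three or more values, where the arms need not share an ordering.

---

# Supplement

Appendix A is the complete proof of the main theorem. Appendices B–D treat the ATE, the binary formulas and strict overlap, and are not needed for it.

## A. The proof of Theorem 4.5, with Proposition 4.4 and Theorem 4.1

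For a cut with $s<a$, put $\lambda=(a-s)/(m-s)\in(0,1)$. Then $g=\lambda(r-m)$, so

$$a=(1-\lambda)s+\lambda m,\qquad a+g=(1-\lambda)s+\lambda r=s+\lambda p_t. \tag{4}$$

**(VALIDITY)** Take a compatible model and list the levels in order of non-increasing propensity. Let $t$ be the first level at which the cumulative mass is at least $m$, and let $S$ be the set of earlier levels. Then $(S,t)$ is a cut, and

$$e_u\ge e_t\ \text{ for }u\in S,\qquad e_u\le e_t\ \text{ for }u\notin S. \tag{5}$$

We claim that *every cut satisfying (5) has $\theta\ge a+g$.*

If $s\ge a$, the claim is $\theta\ge a$, which follows from (1), (2) and $e_u\le1$. Suppose $s<a$. We have

$$a-e_t\theta\;=\;\sum_u p_u(e_u-e_t)q_u\;\le\;\sum_{u\in S}p_u(e_u-e_t)\;\le\;\min\{\,s-e_ts,\ m-e_tr\,\}. \tag{6}$$

The first inequality uses (5) and $0\le q_u\le1$. The bound $s-e_ts$ uses $e_u\le1$. For the bound $m-e_tr$, add the zero term $u=t$ to the sum and use $\sum_{u\in S\cup\{t\}}p_ue_u\le m$.

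Average the two bounds with weights $1-\lambda$ and $\lambda$. By (4), this gives

$$a-e_t\theta\le a-e_t(a+g).$$

Also $e_t>0$, since otherwise (6) would give $a\le s$. The claim follows.

**(TIGHTNESS)** Given any cut, set

$$e_u=1\ \text{ on }S,\qquad e_t=\frac{m-s}{p_t}\in[0,1],\qquad e_u=0\ \text{ elsewhere}. \tag{7}$$

Then $\sum_u p_ue_u=m$.

- If $s\ge a$, take $q_u=a/s$ on $S$ and $q_u=0$ elsewhere. Then $\sum_u p_ue_uq_u=a$ and $\theta=a$.
- If $s<a$, take $q_u=1$ on $S$, $q_t=\lambda$, and $q_u=0$ elsewhere. Then $\sum_u p_ue_uq_u=s+\lambda(m-s)=a$ and $\theta=s+\lambda p_t$.

In both cases the model is compatible and $\theta=a+g$. Together with validity, this proves Proposition 4.4.

**(CLOSED FORM)** Suppose some set has mass in $[a,m]$. Let $S$ be such a set of largest mass. Since $m<1$, there is a level $t\notin S$, and maximality gives $s+p_t>m$. So $(S,t)$ is a cut with gain $0$, and $\min\theta=a=L_{x,y}$.

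Suppose no set has mass in $[a,m]$. Then every cut has $s<a$ and $r>m$, so $\min\theta>a$. The values of $s$ among cuts with a given $t$ are exactly the elements of $\Sigma_t$, and $\Sigma_t\neq\emptyset$ forces $p_t\ge m-a=\mathbb P(x,\neg y)$. For fixed $t$, the function

$$a+g=s+\frac{a-s}{m-s}\,p_t=s+p_t-\frac{(m-a)p_t}{m-s}$$

is concave in $s\in[0,a]$. Its minimum over $\Sigma_t$ is therefore taken at $\min\Sigma_t$ or $\max\Sigma_t$. Again $\min\theta=L_{x,y}$.

Since $\theta=1-\mathbb P(\neg y\mid do(x))$, the same argument for $\neg y$ gives $\max\theta=1-L_{x,\neg y}$. The two cases above also prove Theorem 4.1.

**(INTERMEDIATE VALUES)** In a compatible model, keep $e$ and replace each $q_u$ by

$$(1-\kappa)q_u+\kappa\,a/m,\qquad \kappa\in[0,1].$$

This preserves (1) and moves $\theta$ linearly to $a/m$. The region thus contains the segments joining its minimum and its maximum to $a/m$. Hence it is the whole interval $[L_{x,y},1-L_{x,\neg y}]$. ∎

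## B. The proofs of Theorems 4.6 and 4.2

**Proof of Theorem 4.6.** We first show that $\min(\theta+\theta')=a+a'+G_{x,y}$.

**(VALIDITY)** Given a compatible model, choose a cut satisfying (5). Its mirror satisfies (5) for the propensities $1-e_u$ of the other arm. The claim in Appendix A, applied to each arm, gives $\theta\ge a+g$ and $\theta'\ge a'+g'$.

**(TIGHTNESS)** Given a cut, define $e$ by (7). Then $1-e$ equals $1$ on $S'$, $(r-m)/p_t$ at $t$, and $0$ on $S$. This is (7) for the mirror cut. So the constructions of Appendix A for $q$ and $q'$ combine into one compatible model, with $\theta=a+g$ and $\theta'=a'+g'$.

For $(x,y)=(1,1)$, we have $\mathrm{ATE}=\theta+\theta'-1$ and $V^L=a+a'-1$. For $(x,y)=(1,0)$, we have $\mathrm{ATE}=1-\theta-\theta'$ and $V^U=1-a-a'$. This gives both endpoints.

Finally, keep $e$ fixed and move $(q,q')$ linearly to the constants $(a/m,\ a'/(1-m))$. This preserves (1) and moves the ATE linearly to $\mathbb P(Y=1\mid X=1)-\mathbb P(Y=1\mid X=0)$. That value does not depend on the model, so the region is an interval. ∎

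**Proof of Theorem 4.2.** By Theorem 4.6, it suffices to show that $G_{x,y}=0$ if and only if there are disjoint sets $T,T'$ with $p(T)\in[a,m]$ and $p(T')\in[a',1-m]$.

If some set $S$ has mass exactly $m$, both statements hold. Any $t\notin S$ gives a cut with $g=g'=0$, and $S$ and its complement serve as $T,T'$.

Otherwise every cut has $s<m<r$. Then $g+g'=0$ if and only if $p(S)\ge a$ and $p(S')\ge a'$. Such a cut supplies $T=S$ and $T'=S'$. Conversely, given $T,T'$, we have $p(T)<m<1-p(T')$. Add levels outside $T\cup T'$ to $T$ one at a time, stopping just before a level $t$ takes the mass above $m$. This yields a cut with $S\supseteq T$ and $S'\supseteq T'$, so $g+g'=0$. ∎

## C. The proofs of Theorems 3.1 and 3.2

Write the two levels as $u,v$, in either order. A cut is either $(\{u\},v)$ with $p_u\le m$, or $(\emptyset,u)$ with $p_u\ge m$. In both cases call $u$ its first level. Each level is first in at least one cut.

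Substituting in (3) and (4) gives $a+g=\ell_{x,y}(p_u)$ in both cases. The mirror cut has first level $v$, so $a'+g'=\ell_{\neg x,\neg y}(1-p_u)$. Theorem 3.1 now follows from Proposition 4.4 and Theorem 4.5, and Theorem 3.2 follows from Theorem 4.6. ∎

## D. Further discussion: strict overlap

Every interior point of the regions above is attained by a model with $0<e_u<1$ for all $u$.

Start from a model attaining an endpoint. Interpolate $(q,q')$ slightly towards the constants $(a/m,\ a'/(1-m))$, so that all $q_u,q'_u$ lie in $(0,1)$. With $\theta,\theta'$ now denoting the values of this model, set

$$\tilde e_u=(1-\varepsilon)e_u+\varepsilon m,\qquad \tilde q_u=q_u-\varepsilon\Big(\theta-\frac am\Big),\qquad \tilde q'_u=q'_u-\varepsilon\Big(\theta'-\frac{a'}{1-m}\Big).$$

For small $\varepsilon>0$, all these numbers lie in $(0,1)$. Moreover, $\sum_u p_u\tilde e_u=m$ and

$$\sum_u p_u\tilde e_u\tilde q_u=(1-\varepsilon)a+\varepsilon m\theta-\varepsilon(m\theta-a)=a.$$

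The third equation of (1) holds by the same calculation. So models with strict overlap come arbitrarily close to each endpoint. The interpolation towards constants does not change the propensities, and it supplies every value in between. ∎
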